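# Optimal Iterative Methods for Modified Generalized α-Nonexpansive Mappings with α ≤ 1/2 in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible order of the residual $\|x-Tx\|$ after $n$ evaluations of a modified generalized α-nonexpansive self-mapping of a bounded convex set, for $0\le\alpha\le\frac12$ and $0<\beta<1$. The worst case is taken over all normed spaces, and the competing methods are all those which form convex combinations of the starting point and of computed values of $T$. The optimal order is $1/n$ if $\alpha<\frac12$ and $(\log n)^2/n$ if $\alpha=\frac12$. No continuity is assumed. For $0<\alpha\le\frac12$ new methods are needed: we show that the Picard, Mann and Halpern iterations and the usual multi-step schemes cannot guarantee an order better than $1/\sqrt n$.

2020 *Mathematics Subject Classification.* 47H09, 47J26, 60J27.

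*Key words and phrases.* Generalized α-nonexpansive mapping, Iterative scheme, Optimal rate, Asymptotic regularity, Random walk.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real normed space $X$ and let $T:C\to C$. We measure the accuracy of an approximate solution of $Tx=x$ by the residual $r(x)=\|x-Tx\|$.

In 2023, Akutsah, Mebawondu, Pillay, Narain and Igiri [1] called $T$ *modified generalized α-nonexpansive*, with parameters $\alpha,\beta\in[0,1)$, if
$$(1-\beta)\|x-Tx\|\le\|x-y\| \tag{1.1}$$
implies
$$\|Tx-Ty\|\le\alpha\|Tx-y\|+\alpha\|Ty-x\|+(1-2\alpha)\|x-y\|. \tag{1.2}$$
We then write $T\in\mathcal M(\alpha,\beta)$. The case $\beta=\frac12$ is the class of Pant and Shukla [18]. The case $\alpha=0$ is condition $(C_{1-\beta})$ of [12], which includes Suzuki's condition (C) [21].

We consider $\alpha\le\frac12$, where the right side of (1.2) is a convex combination. Mappings satisfying (1.2) for all pairs then go back to Goebel, Kirk and Shimi [13]. Bae [3] proved that for $\alpha>0$ they are asymptotically regular on bounded sets. The corresponding result for the Pant–Shukla class is in [23].

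The classical ways to make the residual small are the Picard iteration $x_{n+1}=Tx_n$, the Mann iteration $x_{n+1}=(1-t_n)x_n+t_nTx_n$, and the iteration of Halpern [14],
$$x_n=\mu_nx_0+(1-\mu_n)Tx_{n-1},\qquad \mu_n\in[0,1]. \tag{1.3}$$
The search for faster methods has produced the Ishikawa, Noor, SP and M-iterations, among many others. For a single mapping, the scheme proposed in [1] is
$$\begin{cases}z_n=(1-\gamma_n)x_n+\gamma_nTx_n,\\ y_n=\alpha_nz_n+(1-\alpha_n)Tz_n,\\ x_{n+1}=\beta_nTz_n+(1-\beta_n)Ty_n.\end{cases} \tag{1.4}$$

For nonexpansive mappings the orders of convergence are known. The Mann iteration gives $n^{-1/2}$ [4, 9], and this is sharp [7]. Sabach and Shtern [19] obtained $1/n$ for (1.3), and Contreras and Cominetti [10] showed that this order is optimal. Recent work treats dual Halpern methods [15, 16], Lipschitz mappings [8] and gradually expansive mappings [11]. These results do not apply to (1.2) with $\alpha>0$. For such mappings in general normed spaces we know of no earlier bound of order better than $n^{-1/2}$.

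**Remark 1.1.** It is asked in [1, Remark 1.3] whether a method faster than the existing ones can be found. We answer this for the worst-case residual by finding the fastest possible order.

A *convex scheme with $n$ evaluations* starts from a given $x_0\in C$, chooses
$$x_k\in\operatorname{conv}\{x_0,Tx_0,\dots,Tx_{k-1}\},\qquad 1\le k\le n,$$
and returns $x_n$. The weights may depend on $n,\alpha,\beta$ and on everything computed so far. All the methods above are convex schemes. Let $\mathcal E_n(\alpha,\beta)$ be the infimum, over such schemes, of the supremum of $r(x_n)$ over all normed spaces, convex sets $C$ of diameter at most $1$, self-mappings $T\in\mathcal M(\alpha,\beta)$ of $C$, and starting points.

**Theorem 1.2.** *Let $0\le\alpha\le\frac12$ and $0<\beta<1$. For $n\ge2$, up to positive factors depending only on $\alpha$ and $\beta$,*
$$\mathcal E_n(\alpha,\beta)\asymp\begin{cases}1/n,&0\le\alpha<\frac12,\\[2pt] (\log n)^2/n,&\alpha=\frac12.\end{cases}$$
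*If $0<\alpha\le\frac12$, the worst-case residuals of the Picard and Mann iterations, of (1.3) and of (1.4) are at least of order $n^{-1/2}$, for every choice of coefficients in $[0,1]$.*

For $0<\alpha<\frac12$, our method is a Halpern-type iteration whose anchor is a moving average with steadily decreasing memory. Moving anchors of a different kind were used for minimax problems in [2]. For $\alpha=\frac12$, we give the value computed $k$ steps earlier a weight proportional to $1/(4k^2-1)$, up to a decreasing cutoff.

The use of random walks and optimal transport to bound distances between iterates comes from [4, 6, 7, 9]. The new difficulty is that the cross terms in (1.2) let the two walkers move separately. At $\alpha=\frac12$ they cannot be coupled at all, and this causes the logarithmic factor.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. Our methods are deterministic, and in describing them we use expectations only to denote convex combinations.

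Let $\mathcal P(V)$ be the set of finitely supported probability measures on a set $V$. We identify $v\in V$ with $\delta_v$. A cost $d$ on $V\times V$ is extended to $\mathcal P(V)$ by
$$d(x,y)=\min\{\mathbb E\,d(U,W): U\text{ has law }x,\ W\text{ has law }y\}.$$

**Lemma 2.1** (see [22]). *Two couplings with a common marginal are marginals of one coupling of three variables. If $d$ is a metric, there is a norm on the finitely supported signed measures of total mass zero such that $\|x-y\|=d(x,y)$ for $x,y\in\mathcal P(V)$.*

For $k\ge1$ and $g\in\mathbb Z$, put
$$p_k=\frac1{2k-1}-\frac1{2k+1},\qquad \phi(g)=\sum_{k=1}^{|g|}\frac1{2k-1},\qquad \Delta_k(g)=\phi(g+k)+\phi(g-k)-2\phi(g).$$
The function $\phi$ is concave on the nonnegative integers. Up to a factor, it is the classical potential kernel of the symmetric walk with jump weights $p_k$; compare [20]. We need an estimate for truncated jumps.

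**Lemma 2.2.** *For integers $g,\sigma\ge1$,*
$$\sum_{k=1}^\sigma p_k\Delta_k(g)\le-\frac2{2\sigma+1}\sum_{k=1}^\sigma p_k(k-g)^+.$$

*Proof.* If $g>\sigma$, this follows from concavity. Let $g\le\sigma$. Since $\phi(m)-\phi(m-1)=1/(2m-1)$ for every $m\in\mathbb Z$, we have, with $\Delta_0=0$,
$$\frac{\Delta_k(g)-\Delta_{k-1}(g)}{2k-1}=\frac1{2g}\Big(\frac1{2k-1-2g}-\frac1{2k-1+2g}\Big).$$
Summation by parts and $2g\le2\sigma+1$ give
$$\sum_{k=1}^\sigma p_k\Delta_k(g)=-\frac{\phi(\sigma+g)-\phi(\sigma-g)}{2g}-\frac{\Delta_\sigma(g)}{2\sigma+1}\le-\frac{2(\phi(\sigma+g)-\phi(g))}{2\sigma+1}.$$
Finally, $\sum_{k\le\sigma}p_k(k-g)^+=\sum_{m=g+1}^\sigma\sum_{k=m}^\sigma p_k\le\phi(\sigma)-\phi(g)$. □

## 3. Modified Generalized α-Nonexpansive Mappings

In this section $0<\alpha\le\frac12$ and $0<\beta<1$. Call $x,y$ *close* if
$$\|x-y\|<(1-\beta)\min\{r(x),r(y)\}.$$
Since (1.2) is symmetric, a mapping in $\mathcal M(\alpha,\beta)$ satisfies it at every pair which is not close.

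**Lemma 3.1.** *Let $T\in\mathcal M(\alpha,\beta)$ and $x,y\in C$.*

(i) *$r(Tx)\le\alpha\|x-T^2x\|+(1-2\alpha)r(x)$, and $r(Tx)\le r(x)$.*

(ii) *If (1.2) holds for $x,y$, then $r(y)\le2\|x-y\|+3r(x)$.*

*Proof.* For (i), apply (1.2) to $x,Tx$ and then use $\|x-T^2x\|\le r(x)+r(Tx)$.

For (ii), insert $\|Tx-y\|\le r(x)+\|x-y\|$ and $\|Ty-x\|\le\|Tx-Ty\|+r(x)$ in (1.2). This gives $\|Tx-Ty\|\le\|x-y\|+2r(x)$, and the triangle inequality finishes the proof. □

The next lemma shows that a large jump of the residual reveals a rapidly converging Picard orbit.

**Lemma 3.2.** *Let $T\in\mathcal M(\alpha,\beta)$, $\|x-y\|\le r(x)$ and $r(y)>7r(x)$. Then $\beta<\frac12$, and $r(T^kx)\le(1-2\alpha\beta)^kr(x)$ for all $k\ge0$.*

*Proof.* Put $u_k=T^kx$. We claim that $\|u_k-y\|<(1-\beta)r(u_k)$ for all $k$. At the first index where this fails, we would have $\|u_k-y\|\le2r(x)$, and (1.2) would hold for $u_k,y$. Lemma 3.1 would then give $r(y)\le7r(x)$, a contradiction.

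Hence $\|u_k-u_m\|<2(1-\beta)r(u_k)$ for $m>k$. The choice $m=k+1$ gives $\beta<\frac12$. The choice $m=k+2$ and Lemma 3.1(i) give $r(u_{k+1})\le(1-2\alpha\beta)r(u_k)$. □

We now construct an extremal mapping, adapting the transport metrics of [6, 7]. Let
$$V_0=\{o\},\qquad V_{k+1}=\{o\}\cup\{[x]:x\in\mathcal P(V_k)\},\qquad V=\bigcup_kV_k,$$
where $[x]$ is a symbol attached to $x$. The *rank* $\operatorname{rk}v$ is the least $k$ with $v\in V_k$. For $v=[x]$ write $P_v=x$. This measure is supported on points of smaller rank than $v$.

Put $d(v,v)=0$, and $d(o,v)=d(v,o)=1$ for $v\ne o$. For distinct $u,v\ne o$ define, by recursion on the sum of the ranks,
$$d(u,v)=\alpha\,d(P_u,v)+\alpha\,d(u,P_v)+(1-2\alpha)\,d(P_u,P_v). \tag{3.1}$$

**Theorem 3.3.** *The function $d$ is a metric. The set $C_\alpha=\mathcal P(V)$ is affinely isometric to a convex set of diameter $1$ in a normed space, and $T_\alpha x=[x]$ satisfies (1.2) for all $x,y\in C_\alpha$.*

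*Proof.* Clearly $d$ is symmetric and $0\le d\le1$. If $u,v\ne o$ are distinct and $\operatorname{rk}u\le\operatorname{rk}v$, then $v$ is not in the support of $P_u$. So $d(u,v)>0$ by induction.

We prove $d(u,w)\le d(u,v)+d(v,w)$ by induction on the sum of the ranks. We may assume that the three points are distinct and different from $o$. Choose random points $u',v',w'$ with laws $P_u,P_v,P_w$ such that $(u',v')$ and $(v',w')$ are optimal couplings.

Independently, select a nonempty subset of $\{u,v,w\}$. If $\alpha<\frac12$, select each point independently with probability $(1-2\alpha)/(1-\alpha)$, conditioned on selecting at least one. If $\alpha=\frac12$, select one point uniformly. Given that the subset meets a specified pair, it contains only the first point, only the second, or both, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$.

Replace the selected points by their primed versions, obtaining $\bar u,\bar v,\bar w$. By (3.1) and the induction hypothesis,
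$$d(u,w)\le\mathbb E\,d(\bar u,\bar w)\le\mathbb E\,d(\bar u,\bar v)+\mathbb E\,d(\bar v,\bar w)=d(u,v)+d(v,w).$$
Lemma 2.1 now provides the norm. For $x\ne y$, equation (3.1) is (1.2) with equality, and for $x=y$ (1.2) is trivial. □

**Remark 3.4.** The example extends to a closed convex subset of a Banach space. Pass to an ultrapower over $\mathbb N$, and choose for each point of the ultrapower of $C_\alpha$ a representing sequence in $C_\alpha$, constant for points of $C_\alpha$. Applying $T_\alpha$ termwise preserves (1.2).

## 4. Convergence Results

Until Proposition 4.5, let $0<\alpha\le\frac12$ and $0<\beta<1$. Put
$$\varepsilon=\tfrac16\min\{\alpha,\beta\},\qquad\rho=1-\tfrac\varepsilon4,\qquad\eta=\tfrac1{16}\alpha(1-\rho)^2.$$
We take $\kappa>0$ sufficiently small and then the number of steps $N$ sufficiently large, with both thresholds depending only on $\alpha,\beta$. Let $\ell=\log N$. Put $\Lambda=1$ if $\alpha<\frac12$ and $\Lambda=\ell^2$ if $\alpha=\frac12$. Define
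$$G=\frac N\Lambda,\qquad b_i=\Big(\kappa^{-1}+\kappa G^{1/3}\big(1-\tfrac{i^+}N\big)\Big)^3\quad(i\in\mathbb Z,\ i\le N).$$
Then
$$b_N=\kappa^{-3},\qquad\kappa^3G\le b_0\le8\kappa^3G\le G/2,\qquad0\le b_{i-1}-b_i\le12\kappa^3\le\kappa. \tag{4.1}$$
Throughout, $y_i=Tx_i$ for $i\ge0$ and $y_i=x_0$ for $i<0$.

**Method A** ($\alpha<\frac12$). Put $s_n=\frac13(1-2\alpha)b_n$, $\mu_n=\eta/s_n$ and $\nu_n=(1+s_n-s_{n+1})/s_n$. For small $\kappa$ we have $s_n\ge2$. Starting with $z_0=x_0$, define
$$\begin{cases}x_{n+1}=(1-\mu_n)Tx_n+\mu_nz_n,\\ z_{n+1}=(1-\nu_n)z_n+\nu_nTx_n,\end{cases}\qquad0\le n<N. \tag{4.2}$$

**Method B** ($\alpha=\frac12$). Put $\sigma_n=\lfloor b_n/(9\ell)\rfloor$ and define
$$x_n=a_ny_{n-1}+a_n'y_{n-2}+\frac\eta\ell\sum_{k=1}^{\sigma_n}p_ky_{n-k},\qquad0\le n\le N. \tag{4.3}$$
Here $a_n'=\eta-\frac\eta\ell\sum_{k\le\sigma_n}(k-1)p_k$, and $a_n$ makes the weights sum to $1$. Since $(k-1)p_k\le1/(2k)$, we have $0\le a_n'\le\eta$ and $a_n\ge1-2\eta$.

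**Output.** Either method returns $x_N$, unless some $k<N$ satisfies
$$\|x_{k+1}-x_k\|\le r(x_k)\quad\text{and}\quad r(x_{k+1})>7r(x_k). \tag{4.4}$$
In that case it returns $T^Nx_k$ for the first such $k$. At most $2N$ evaluations are used. By Lemma 3.2, (4.4) never occurs if $\beta\ge\frac12$.

We shall write both methods as $x_i=\mathbb E\,y_{i-J_i}$, where $J_i$ is a random positive integer. Given $0\le j<i\le N$ and a coupling of $J_i,J_j$, make an independent choice
$$(i',j')=\begin{cases}(i-J_i,\ j)&\text{with probability }\alpha,\\ (i,\ j-J_j)&\text{with probability }\alpha,\\ (i-J_i,\ j-J_j)&\text{with probability }1-2\alpha.\end{cases} \tag{4.5}$$
Write $g=i-j$ and $g'=i'-j'$. Let $\omega(t)=1-\rho^t$. Put $\chi=\omega$ for Method A and $\chi=\omega+\phi/\ell$ for Method B.

**Lemma 4.1.** *For both methods, $x_i=\mathbb E\,y_{i-J_i}$ for $0\le i\le N$, where the $J_i$ have the following properties. The constant $K\ge1$ depends on $\alpha,\beta$ but not on $\kappa$ or $N$.*

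(i) *$\mathbb EJ_i=1+\eta$.*

(ii) *$\mathbb EJ_i^3\le Kb_i^2$, and $\tau^2\,\mathbb P(J_i\ge\tau)\ge b_i/(K\Lambda)$ for some $\tau\in(0,b_i]$.*

(iii) *For $0\le j<i\le N$ there is a coupling such that*
$$6\,\mathbb E(g')^-+b_i\big(\mathbb E\chi(|g'|)-\chi(g)\big)\le\mathbb E(b_{i-J_i}-b_i).$$

*Proof.* We first record a consequence of (i). Under any coupling, $J_i=J_j=1$ with probability at least $1-2\eta$. Since $\alpha(\rho+\rho^{-1}-2)\ge16\eta$,
$$\mathbb E\big[\rho^{|g'|};\,J_i=J_j=1\big]\ge(1-2\eta)(1+16\eta)\rho^g\ge(1+8\eta)\rho^g. \tag{4.6}$$

*Method A.* Let $Z_n$ be a random positive integer with
$$\mathbb P(Z_n>k)=\prod_{l=1}^k(1-\nu_{n-l}).$$
For $n\le0$ it is geometric with mean $s_0$. Induction gives $z_n=\mathbb E\,y_{n-Z_n}$ and $\mathbb EZ_n=s_n$, since $1+(1-\nu_n)s_n=s_{n+1}$. For $n\ge-1$, let $J_{n+1}$ equal $1$ with probability $1-\mu_n$ and $1+Z_n$ with probability $\mu_n$. This gives the representation and (i).

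Since $\nu_{n-l}\ge1/(s_n+l/4)$, we have
$$\mathbb P(Z_n>k)\le\Big(\frac{4s_n+1}{4s_n+1+k}\Big)^4.$$
Thus $\mathbb EZ_n^3\le K_0s_n^3$ with an absolute constant $K_0$. Hölder's inequality then gives $\mathbb P(Z_n\ge s_n/2)\ge(8K_0)^{-1/2}$. Assertion (ii) follows for $i=n+1$ with $\tau=s_n/2$.

For (iii), note that $\mu_{n+1}(1-\nu_n)\le\mu_n$ and $\mu_{n+1}\nu_n\le1-\mu_n$. These inequalities say that the weight of each $y_l$ does not increase after it first appears:
$$\mathbb P(i-J_i=l)\le\mathbb P(j-J_j=l)\qquad(l<j<i).$$
We can therefore couple so that $i-J_i=j-J_j$ whenever $J_i>g$. Put $q=\mathbb P(J_i>g)$. In the third alternative of (4.5) we then always have $g'\ge0$, and $g'=0$ when $J_i>g$. Together with (4.6), this gives
$$\mathbb E\omega(|g'|)-\omega(g)\le-(1-2\alpha)q.$$
Given $J_i>g$, the variable $J_i-g$ has the law of $Z_j$. Hence $6\,\mathbb E(g')^-=6\alpha qs_j\le(1-2\alpha)qb_j$. The left side of (iii) is thus at most $q(b_j-b_i)\le\mathbb E(b_{i-J_i}-b_i)$.

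*Method B.* The weights in (4.3) define the law of $J_i$, and (i) holds by the choice of $a_i'$. Since $J_i\le b_i$, we have $\mathbb EJ_i^3\le2b_i^2$. If $\sigma_i\ge1$, take $\tau=\sigma_i/2$. Then
$$\tau^2\,\mathbb P(J_i\ge\tau)\ge\frac{\eta\sigma_i}{16\ell}\ge\frac{\eta b_i}{288\,\ell^2}.$$
If $\sigma_i=0$, then $b_i<9\ell$ and $\tau=1$ works. This proves (ii).

Raising the cutoff from $k-1$ to $k$ changes $\mathbb E\phi(g+J)$ by
$$\frac{\eta p_k}\ell\big[\phi(g+k)-(k-1)\phi(g+2)+(k-2)\phi(g+1)\big],$$
which is nonpositive by concavity. As $\sigma_j\ge\sigma_i$, it follows that $\mathbb E\phi(g+J_j)\le\mathbb E\phi(g+J_i)$. With (4.6), the left side of (iii) is therefore at most
$$\mathbb E\Big[3(J_i-g)^++\frac{b_i}{2\ell}\Delta_{J_i}(g)\Big]-8\eta\rho^gb_i.$$
The weights $\eta p_k/\ell$ make a nonpositive total contribution to this expectation by Lemma 2.2, because $b_i/\ell\ge3(2\sigma_i+1)$ when $\sigma_i\ge1$. By concavity, the weights $a_i$ and $a_i'$ also make nonpositive contributions, except for $a_i'$ when $g=1$. That contribution is at most $\eta(3+b_i)\le8\eta\rho b_i$. So the left side of (iii) is nonpositive. □

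The main estimate controls the distances between all pairs of computed values. For $0\le i\le N$ define
$$f_i(t)=\Big(1+\frac iN\Big)t+\int_0^t\big(1-\sqrt{s/G}\big)^+ds,\qquad F_i=f_i+b_i\chi.$$
The function $f_i$ is concave on $[0,\infty)$, with slope between $1$ and $3$. By concavity,
$$F_i(k)\le k\,(3+b_i\chi(1))\qquad(k=0,1,2,\dots). \tag{4.7}$$

**Lemma 4.2.** *Let $T\in\mathcal M(\alpha,\beta)$ and $\operatorname{diam}C\le D$, and suppose that (4.4) does not occur. Then, with $A=D/((1-\rho)\kappa^3G)$,*
$$\|y_i-y_j\|\le A\,F_i(i-j)\qquad(0\le i\le N,\ j<i).$$

*Proof.* Let $M$ be the supremum of $\|y_i-y_j\|/F_i(i-j)$ over these pairs, and suppose that $M>A$. If $j<0$, then (4.1) gives
$$F_i(i-j)\ge(1-\rho)(i+b_i)\ge(1-\rho)b_0,$$
so the ratio is at most $A$. The ratio is also at most $A$ if $i-j\ge G/2$. Hence $M$ is attained at a pair with $0\le j<i$ and $g=i-j<G/2$. We obtain a contradiction by showing that $\|y_i-y_j\|<MF_i(g)$.

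*Case 1: $x_i,x_j$ are not close.* Use the coupling from Lemma 4.1(iii). By (1.2) and convexity of the norm,
$$\|y_i-y_j\|\le\mathbb E\|y_{i'}-y_{j'}\|.$$
Let $m=\max\{i',j'\}$, so that $i-J_i\le m\le i$. If $m<0$, then $y_{i'}=y_{j'}$. Otherwise
$$\frac{\|y_{i'}-y_{j'}\|}M\le F_m(|g'|)=F_i(|g'|)-\frac{i-m}N|g'|+(b_m-b_i)\chi(|g'|).$$
Here $\chi(|g'|)\le2$, since in Method B we have $|g'|\le N$ and $\phi(N)\le\ell$. The event $(i',j')=(i-1,j)$ has probability at least $\alpha/2$. Therefore
$$\frac{\|y_i-y_j\|}M\le\mathbb EF_i(|g'|)+2\,\mathbb E(b_{i-J_i}-b_i)-\frac{\alpha(g-1)}{2N}. \tag{4.8}$$

Let $L$ be the tangent to $f_i$ at $g$. Then $f_i(|t|)\le L(t)+6t^-$ for all real $t$. Lemma 4.1(i) gives $\mathbb Eg'=g$, so $\mathbb EL(g')=f_i(g)$.

Take $\tau\le b_j$ from Lemma 4.1(ii), applied to $J_j$. We have $g+\tau\le G$, and $f_i''(t)=-1/(2\sqrt{Gt})$ on $(0,G)$. Consequently
$$L(t)-f_i(t)\ge\frac{\tau^2}{4\sqrt{G(g+b_j)}}\qquad(t\ge g+\tau).$$
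The event $g'\ge g+\tau$ has probability at least $\alpha\,\mathbb P(J_j\ge\tau)$. Put $b=b_i\le b_j$. Since $t/\sqrt{g+t}$ increases with $t$,
$$\mathbb Ef_i(|g'|)\le f_i(g)+6\,\mathbb E(g')^--\frac{\alpha b}{4K\Lambda\sqrt{G(g+b)}}.$$
Combining this with (4.8) and Lemma 4.1(iii), we get
$$\frac{\|y_i-y_j\|}M-F_i(g)\le3\,\mathbb E(b_{i-J_i}-b)-\frac{\alpha b}{4K\Lambda\sqrt{G(g+b)}}-\frac{\alpha(g-1)}{2\Lambda G}. \tag{4.9}$$

Put $u=(b/G)^{2/3}/\Lambda\le1$ and $g_*=G^{1/3}b^{2/3}\ge b$. If $g\le g_*$, the first subtracted term in (4.9) is at least $\alpha u/(8K)$. If $g>g_*$, the second is at least $\alpha u/4$. On the other hand, the definition of $b_i$ gives
$$b_{i-k}-b\le b\Big(1+\frac{\kappa uk}b\Big)^3-b\le\kappa u\Big(\frac92k+\frac52\,\frac{k^3}{b^2}\Big).$$
Hence $\mathbb E(b_{i-J_i}-b)\le12K\kappa u$. The right side of (4.9) is therefore negative once $\kappa<\alpha/(288K^2)$.

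*Case 2: $x_i,x_j$ are close.* Put $R=M(3+b_{j-1}\chi(1))$. By (4.7), $\|y_k-y_l\|\le R(k-l)$ whenever $j-1\le k\le i$ and $l\le k$. Lemma 4.1(i) then gives
$$\|x_k-y_{k-1}\|\le\eta R,\qquad r(x_k)\le(1+\eta)R\qquad(j\le k\le i). \tag{4.10}$$
We claim that
$$\|y_i-y_j\|\le(1-\varepsilon)hR,\qquad h=\min\{g,3\}. \tag{4.11}$$

First observe that if $x_{j+1},x_j$ are close, then
$$r(x_j)-\eta R\le\|x_{j+1}-x_j\|<(1-\beta)r(x_j),$$
so $r(x_j)\le\eta R/\beta$. Since (4.4) does not occur,
$$\|y_{j+1}-y_j\|\le9r(x_j)\le R/2. \tag{4.12}$$
This proves (4.11) for $g=1$.

Let $g=2$. By (4.10) and the closeness of $x_{j+2},x_j$, both $\|y_{j+1}-x_j\|$ and $\|x_{j+1}-x_j\|$ are at most $(1+2\eta)R$. Also $\|y_j-x_{j+1}\|\le\eta R$. Either (1.2) or (4.12) applies to $x_{j+1},x_j$, and each yields $\|y_{j+1}-y_j\|\le(1-\alpha+2\eta)R$. Thus $\|y_i-y_j\|\le(2-\alpha+2\eta)R$.

If $g\ge3$, then
$$\|y_i-y_j\|\le r(x_i)+r(x_j)+\|x_i-x_j\|\le(3-\beta)(1+\eta)R.$$
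As $\eta\le\varepsilon/3$, (4.11) follows in all cases.

For small $\kappa$ and large $N$, we have $\chi(1)\le1$ and $3\kappa^3+\chi(1)\le(1+\varepsilon/2)(1-\rho)$. By (4.1),
$$R/M\le(1+\varepsilon/2)(1-\rho)b_i+2\kappa g.$$
Since $(1-\varepsilon)(1+\varepsilon/2)\le\rho^2$ and $6\kappa<1$, (4.11) gives
$$\frac{\|y_i-y_j\|}M<h\rho^2(1-\rho)b_i+g\le b_i\,\omega(g)+g\le F_i(g).\qquad□$$

**Theorem 4.3.** *Let $0<\alpha\le\frac12$ and $0<\beta<1$. There are $K_1,N_0$, depending only on $\alpha,\beta$, with the following property. Let $C$ be a convex subset of a normed space with $\operatorname{diam}C\le D$, let $T:C\to C$ belong to $\mathcal M(\alpha,\beta)$, and let $N\ge N_0$. Then the point $\hat x$ returned by Method A or Method B, respectively, satisfies*
$$r(\hat x)\le\frac{K_1D}N\quad\big(\alpha<\tfrac12\big),\qquad r(\hat x)\le\frac{K_1D(\log N)^2}N\quad\big(\alpha=\tfrac12\big).$$

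*Proof.* If (4.4) occurs, Lemma 3.2 gives $r(\hat x)\le(1-2\alpha\beta)^ND\le D/(2\alpha\beta N)$. Otherwise, by Lemma 4.2 and (4.7),
$$r(x_N)\le\mathbb E\|y_N-y_{N-J_N}\|\le(1+\eta)(3+\kappa^{-3})A,$$
and $A$ is a constant multiple of $D\Lambda/N$. □

**Corollary 4.4.** *If the fixed point set $F(T)$ is nonempty, Theorem 4.3 holds for possibly unbounded $C$, with $D=2\operatorname{dist}(x_0,F(T))$.*

*Proof.* For $p\in F(T)$, condition (1.1) holds with $x=p$, and (1.2) gives $\|Ty-p\|\le\|y-p\|$. Apply Theorem 4.3 on the invariant set $\{y\in C:\|y-p\|\le\|x_0-p\|\}$. The methods do not use $D$, so we may take the infimum over $p$. □

For $\alpha=0$ it is enough to restart a constant-weight Halpern iteration, a device used in [11].

**Proposition 4.5.** *For $0<\beta<1$ we have $\mathcal E_n(0,\beta)=O(1/(\beta n))$.*

*Proof.* Let $\operatorname{diam}C\le1$ and $r(z)\le2^{-m}$. Put $\mu=\beta2^{-m-2}$, $u_0=z$ and $u_{k+1}=\mu z+(1-\mu)Tu_k$. Write $\delta_k=\|u_{k+1}-u_k\|$. As long as $r(u_k)>2^{-m-1}$,
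$$\delta_k\ge r(u_k)-\mu\ge(1-\beta/2)r(u_k)>2^{-m-2}.$$
In particular (1.1) holds for $u_k,u_{k+1}$, and $\delta_{k+1}\le(1-\mu)\delta_k$. Since $\delta_0\le2^{-m}$, we reach residual at most $2^{-m-1}$ within $O(2^m/\beta)$ evaluations. Summing over $m=0,1,\dots$ proves the claim. □

## 5. Examples and Optimality

The mappings in this section satisfy (1.2) for all pairs, so they belong to $\mathcal M(\alpha,\beta)$ for every $\beta$. Each lower bound holds for every choice of weights, including adaptive ones.

### 5.1. Convex schemes and multi-step schemes

**Example 5.1.** We modify the familiar shift example; compare [10]. Let $C$ be the set of probability vectors in $\ell_1(\{0,1,\dots\})$, which has diameter $2$. Let $S$ be the right shift, and put
$$x_0=\delta_0,\qquad T=(2I-S)^{-1}=\sum_{k\ge0}2^{-k-1}S^k.$$
For $v=Tx-Ty$ we have
$$\alpha(Tx-y)+\alpha(x-Ty)+(1-2\alpha)(x-y)=(2-\alpha)v-(1-\alpha)Sv,$$
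and the right side has norm at least $\|v\|$. Thus (1.2) holds for $0\le\alpha\le\frac12$. Moreover $(2I-S)(x-Tx)=x-Sx$, so
$$r(x)\ge\tfrac13\|x-Sx\|\ge\tfrac23\max_kx(k).$$

Applying $T$ increases the mean of a distribution by $1$. After $n$ evaluations, the output of any convex scheme therefore has mean at most $n$, and at least half its mass lies in $\{0,\dots,2n\}$. Hence
$$r(x_n)\ge\frac1{6n+3}. \tag{5.1}$$

Now suppose that each iterate is obtained from the preceding one by a convex scheme with at most $m$ evaluations. This covers the Picard, Mann, Ishikawa, Noor, SP and M-iterations, and (1.4). Each step is then a convolution with a distribution of variance at most $m^2+2m$. By Chebyshev's inequality, the $n$-th iterate has an entry at least $c_m/\sqrt n$, where $c_m>0$ depends only on $m$. Its residual is at least $2c_m/(3\sqrt n)$.

### 5.2. The Halpern iteration

**Theorem 5.2.** *Let $0<\alpha\le\frac12$. For the mapping $T_\alpha$ of Theorem 3.3 and $x_0=o$, every iteration (1.3) satisfies $r(x_n)\ge\alpha/(2\sqrt n)$ for $n\ge1$.*

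*Proof.* A coefficient $\mu_k=1$ merely restarts the iteration, and $r(o)=1$. So we may assume that all $\mu_k<1$. Then the points $v_k=[x_k]$ have distinct ranks. Put $d_{ij}=d(v_i,v_j)$.

Consider a walk with steps $-1,1,0$ of probabilities $\alpha,\alpha,1-2\alpha$. Let $H_m(g)$ be the probability that, started at $g$, it avoids $0$ up to time $m$. We claim that $d_{ij}\ge\alpha H_{i+j}(i-j)$ for $i\ge j\ge0$. This is trivial for $i=j$. For $i>j=0$ it follows from (3.1), since $P_{v_0}=o$.

For $i>j\ge1$, a coupling of $x_i,x_j$ puts mass at most $\mu=\min\{\mu_i,\mu_j\}$ on $(o,o)$. Hence
$$d_{ij}\ge\alpha\big[\mu_i+(1-\mu_i)d_{i-1,j}\big]+\alpha\big[\mu_j+(1-\mu_j)d_{i,j-1}\big]+(1-2\alpha)(1-\mu)d_{i-1,j-1}.$$
Insert the three inductive lower bounds, each of which is at most $\alpha\le\frac12$. The terms containing $\mu_i,\mu_j,\mu$ have sum at least $\frac\alpha2(\mu_i+\mu_j)-\alpha\mu\ge0$. The remaining terms have sum at least $\alpha H_{i+j}(i-j)$, because $H_m$ is nonincreasing in $m$. This proves the claim.

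Comparison with the simple random walk gives $H_{2n-1}(1)\ge\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. Finally, $r(x_n)=\mu_n+(1-\mu_n)d_{n,n-1}\ge d_{n,n-1}$. □

### 5.3. The logarithmic factor at α = 1/2

**Theorem 5.3.** *Let $T=T_{1/2}$ and $n\ge2$. If $\operatorname{rk}[x]\le n$, then*
$$r(x)\ge\frac{(\log n)^2}{505\,n}.$$

The first-meeting decomposition below is standard in capacity estimates for Markov chains; see [5]. The test variable in Step 3 is modelled on the weights of finite subsets of the line in [17].

*Proof.* A *walker* waits at each $u\in V$ for an exponential time of mean $1$ and then jumps according to $P_u$. After waiting at $o$ it disappears. Its rank decreases at every jump. Let $p_t(u,w)$ be its transition probabilities. By (3.1) and induction, two independent walkers started at $u,w$ meet, that is, occupy one point at the same time, with probability at least $1-d(u,w)$.

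Put $v_k=[T^kx]$. Then $P_{v_{k+1}}=v_k$, and $d(v_0,v_k)\le k\,r(x)$ by Lemma 3.1(i). Let $U$ be the finite set of points which a walker from $v_0$ can visit, and let $h(u)>0$ be the probability that it visits $u\in U$. Define
$$\nu(u)=\sum_{k\ge1}\mathbb P(\text{independent walkers from }v_0,v_k\text{ first meet at }u),\qquad Q=\sum_{u\in U}\nu(u).$$
Then
$$Q\ge\sum_{k\ge1}(1-k\,r(x))^+\ge\frac1{2r(x)}-1. \tag{5.2}$$
It remains to bound $Q$ from above.

*Step 1.* Put $q(u,w)=\int_0^\infty p_t(u,w)^2dt$. A walker from $v_k$ reaches $v_0$ after a Gamma distributed time, and these densities sum to $1$ over $k\ge1$. Hence, for $w\in U$,
$$\sum_{k\ge1}p_t(v_k,w)\le\int_0^\infty p_s(v_0,w)\,ds=h(w).$$
The strong Markov property at the first meeting gives
$$\sum_u\nu(u)q(u,w)=\sum_{k\ge1}\int_0^\infty p_t(v_0,w)p_t(v_k,w)\,dt\le h(w)^2. \tag{5.3}$$
In particular $Q<\infty$, since $q(w,w)=\frac12$.

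*Step 2.* Now start two independent walkers at $v_0$, with arrival times $\tau_u,\tau_u'$ at $u$. Call $u$ *shared* if both visit it, possibly at different times. For $\theta\in\mathbb R$, put $Y_u=e^{\mathrm i\theta(\tau_u-\tau_u')}$ if $u$ is shared and $Y_u=0$ otherwise. Let $K_\theta(u,w)=\mathbb E\,Y_w\overline{Y_u}$.

If $\operatorname{rk}u\ge\operatorname{rk}w$, independence gives
$$K_\theta(u,w)=h(u)^2|a_\theta(u,w)|^2,\qquad a_\theta(u,w)=\mathbb E_u\big[e^{\mathrm i\theta\tau_w};\ \tau_w<\infty\big],$$
where $\mathbb E_u$ refers to one walker started at $u$. Thus $K_\theta$ is symmetric and has nonnegative entries.

The Fourier transform of $t\mapsto p_t(u,w)$, extended by zero to $t<0$, is $a_\theta(u,w)/(1-\mathrm i\theta)$. Put $Z_\theta=\sum_u\nu(u)h(u)^{-2}Y_u$. By Plancherel's theorem and (5.3),
$$\frac1{2\pi}\int_{\mathbb R}\frac{\mathbb E|Z_\theta|^2}{1+\theta^2}\,d\theta\le2\sum_{u,w}\nu(u)q(u,w)\frac{\nu(w)}{h(w)^2}\le2Q. \tag{5.4}$$

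*Step 3.* For a shared point $w\ne v_0$, let $z$ be the preceding shared point and put $\xi_w=(\tau_w-\tau_z)-(\tau_w'-\tau_z')$. Define $c(v_0)=1$ and $c(w)=\mathbb E[1-\cos\theta\xi_w\mid w\text{ is shared}]$. Put
$$\Psi(\theta)=\sum_wc(w)h(w)^2=1+\mathbb E\sum_{w\ne v_0\text{ shared}}(1-\cos\theta\xi_w).$$
We claim that
$$\sum_{u:\ \operatorname{rk}u\ge\operatorname{rk}w}c(u)K_\theta(u,w)=h(w)^2\qquad(w\in U). \tag{5.5}$$

For two independent walkers started at $z$, let $\lambda(z,w)$ be the expectation of $e^{\mathrm i\theta(\tau_w-\tau_w')}$ on the event that $w$ is their next shared point. Exchanging the walkers shows that $\lambda(z,w)$ is real. Decompose according to the shared point $z$ preceding $w$, and apply the Markov property to each walker at its arrival at $z$. For $w\ne v_0$ and $\operatorname{rk}u>\operatorname{rk}w$, this gives
$$(1-c(w))h(w)^2=\sum_zh(z)^2\lambda(z,w),\qquad K_\theta(u,w)=\sum_{z:\ \operatorname{rk}z\le\operatorname{rk}u}K_\theta(u,z)\lambda(z,w).$$
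Also $K_\theta(w,w)=h(w)^2$, and $K_\theta$ vanishes at distinct points of equal rank. Identity (5.5) is clear at $v_0$. By induction on decreasing rank, its left side at any other $w$ equals
$$c(w)h(w)^2+\sum_zh(z)^2\lambda(z,w)=h(w)^2,$$
which proves the claim.

Let $W_\theta=\sum_uc(u)Y_u$. By (5.5) and the nonnegativity of $c$ and $K_\theta$,
$$\mathbb E|W_\theta|^2\le2\Psi(\theta),\qquad\mathbb E\,Z_\theta\overline{W_\theta}\ge Q.$$
Therefore $\mathbb E|Z_\theta|^2\ge Q^2/(2\Psi(\theta))$, and (5.4) yields
$$Q\int_{1/n}^1\frac{d\theta}{\Psi(\theta)}\le16\pi. \tag{5.6}$$

*Step 4.* Each walker reaches $o$ in at most $n$ jumps, so $\mathbb E\sum|\xi_w|\le\mathbb E(\tau_o+\tau_o')\le2n$. Since $\int_0^\infty(1-\cos\theta\xi)\theta^{-2}d\theta=\pi|\xi|/2$,
$$\int_{1/n}^1\frac{\Psi(\theta)}{\theta^2}\,d\theta\le n+\pi n\le5n.$$
By the Cauchy–Schwarz inequality,
$$(\log n)^2=\Big(\int_{1/n}^1\frac{d\theta}\theta\Big)^2\le5n\int_{1/n}^1\frac{d\theta}{\Psi(\theta)}.$$
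Thus (5.6) gives $Q\le80\pi n/(\log n)^2$. The theorem follows from (5.2), since $(\log n)^2\le n$ and $160\pi+2<505$. □

*Proof of Theorem 1.2.* The upper bounds follow from Proposition 4.5 and from Theorem 4.3 with $N=\lfloor n/2\rfloor$. The finitely many small $n$ are covered by $r\le1$.

For $\alpha<\frac12$, the lower bound is (5.1) after halving the norm. For $\alpha=\frac12$, any convex scheme for $T_{1/2}$ started at $o$ has $x_k\in\mathcal P(V_k)$. Hence $\operatorname{rk}[x_n]\le n+1$, and Theorem 5.3 applies. The assertions about the classical schemes follow from Example 5.1 and Theorem 5.2. □

**Remark 5.4.** The constants in Section 4 are large and have not been optimized. The lower bounds concern the worst case over all spaces, so faster rates may hold in a particular space. We have not determined the optimal order for $\beta=0$, or for $\frac12<\alpha<1$, where (1.2) has a negative coefficient and (4.5) is unavailable.
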